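# How Short Can Design-Based Intervals Be in Two-Sided Marketplaces? An Exact Answer for i.i.d. Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sudijono et al. (2026) extended design-based inference for multiple randomization designs (MRDs), with $I$ buyers and $J$ sellers, to populations whose variance is of order $1/(IJ)$. They asked for less conservative intervals. We determine how short such intervals can be when the observed outcomes are i.i.d. within each exposure group. Assume that $I\asymp J$ and that the treated fractions stay away from 0 and 1. For every linear estimand and any four outcome laws with finite fourth moments, we give a closed form for the locally minimax length among intervals that cover on all regular finite populations. The result includes sparse marketplaces with average degree much larger than $\log I$. One tuning-free interval, computed by sorting residuals, attains the bound.

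Neyman's classical interval is valid in general and exact under constant effects. The total and direct effects in an MRD admit no such interval. In a balanced design with a common symmetric error law, the optimal interval for the direct effect is $\sqrt2$ times as long as the textbook one. For sparse binary outcomes with a common rate, the factor is $\sqrt{3/2}$. The lower bound rests on populations that couple the potential outcomes in one way entry by entry and in another way along their margins, without revealing this in the data.

## 1 Introduction

Design-based intervals are usually conservative, because the variance involves potential outcomes that are never seen together. In an A/B test this costs nothing when effects are constant. In a two-sided experiment, the variance bound of [M+24] and [S+26] can be three times the true variance, even with constant effects and i.i.d. normal noise. We determine how much of this gap can be removed, allowing any estimator and any way of forming an interval.

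### 1.1 Background

A simple MRD [B+23, JLLW22] draws buyer indicators $W_i^B$ and seller indicators $W_j^S$ by two independent complete randomizations. Under local interference, pair $(i,j)$ has four fixed potential outcomes $y_{ij}(\gamma)$, indexed by $\gamma=(s,t)\in\{0,1\}^2$, and reveals $y_{ij}(W_i^B,W_j^S)$. We call the four matrices a *population*. The groups $(1,1),(1,0),(0,1),(0,0)$ are named tr, ib, is and cc in [S+26].

**Estimands.** For a fixed vector $c$, let $\tau=\sum_\gamma c_\gamma\bar y_\gamma$, where $\bar y_\gamma$ averages $y(\gamma)$ over all $N=IJ$ pairs. The estimator $\hat\tau$ uses the observed group means instead. In the order above, the direct, total and buyer spillover effects have $c=(1,-1,-1,1)$, $(1,0,0,-1)$ and $(0,1,0,-1)$.

### 1.2 Motivation: the direct effect

Let $G$ be an $I\times J$ matrix of i.i.d. standard normals. Write $G^B$, $G^S$ and $G^{BS}$ for its centered row means, centered column means and doubly centered part. Define a population by

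$$y(s,t)=(-1)^tG^B+(-1)^sG^S+(-1)^{s+t}G^{BS}.$$

All four means vanish, so $\tau=0$.

Fix any assignment and two pairs $(i,j)$ and $(i',j')$. Set $\omega=1$ if the two buyers have the same status and $\omega=-1$ otherwise. Define $\omega'$ likewise for the sellers. The two observed outcomes have covariance

$$\frac{\omega'}{J}\Big(1_{i=i'}-\frac1I\Big)+\frac{\omega}{I}\Big(1_{j=j'}-\frac1J\Big)+\omega\omega'\Big(1_{i=i'}-\frac1I\Big)\Big(1_{j=j'}-\frac1J\Big)=1_{i=i'}1_{j=j'}+\frac{\omega\omega'-\omega-\omega'}{N}.$$

The last term depends only on the two groups. So the residuals from the group means have *exactly* the law they would have under i.i.d. normal noise, and they are independent of those means. For the direct effect, however,

$$\mathbb E(\hat\tau-\tau)^2=\sum_\gamma\frac1{\text{size of group }\gamma}+\frac{16}{N}.$$

In a balanced design this is twice the textbook variance. No standard error computed from the residuals can detect the difference.

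The example relies on Gaussian symmetry, and it is unavailable for clicks, counts or revenues. Our main task is to find its counterpart for an arbitrary outcome law. The answer depends on the law beyond its variance.

### 1.3 Contributions

Let $p_s$ and $q_t$ be the fractions of buyers with status $s$ and sellers with status $t$. Suppose the observed outcomes are independent, with law $F_\gamma$ in group $\gamma$. Let $f_\gamma\in L^2(0,1)$ be the centered quantile function of $c_\gamma Y$ for $Y\sim F_\gamma$. A bullet in place of an index denotes a sum over that index. Define

$$\sigma_0^2=\sum_{s,t}\frac{\|f_{st}\|^2}{p_sq_t},\qquad 
\sigma_\star^2=\sigma_0^2+\|f_{\bullet\bullet}\|^2-\big(\|f_{1\bullet}\|-\|f_{0\bullet}\|\big)^2-\big(\|f_{\bullet1}\|-\|f_{\bullet0}\|\big)^2. \tag{1}$$

The textbook variance is $\sigma_0^2/N$. Call an interval *honest* if it has asymptotic coverage on all regular populations, as defined in Section 3. Under the growth conditions of Section 1.5 and the moment and sparsity conditions of Assumption 1, we prove the following.

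1. *A lower bound.* Every honest interval has local worst-case length at least $2z_{1-\alpha/2}\,\sigma_\star/\sqrt N$, to first order (Theorem 3).
2. *A matching interval.* An explicit interval is honest in every variance scaling regime and has this length on i.i.d. data (Theorem 2).
3. *Failure of the usual standard errors.* For the total and direct effects, no standard error that is consistent under i.i.d. errors gives an honest Wald interval (Corollary 4).

### 1.4 Related Work

**Multiple randomization designs.** Exact variances and a conservative bound appear in [M+24]. The bound is carried to the $1/(IJ)$ regime and to regression adjustment in [S+26]. That paper also asks whether the bound can be tightened and whether Huber–White errors are conservative. Randomization tests are developed in [LST25].

The closest later work is [TLSD26]. It sharpens the variance bound by Cauchy–Schwarz when buyer and seller main effects dominate, and our bound reduces to that refinement in that regime. When the interaction matters, it shows that conventional two-way clustering [CGM11] can be anti-conservative, and it supplies a conservative correction. A related failure appears in [XY24]. These results concern particular variance estimators. Ours bounds all intervals and identifies the constant.

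**Sharp variance bounds.** In two-arm experiments, [AGL14] improves the bound of [N23] by sorting outcomes, an idea we borrow. Their bound subtracts the *smallest* possible variance of unit effects from the textbook variance. Formula (1) adds the *largest*, and then subtracts two terms for the margins. Optimized quadratic bounds are studied in [HMS21]. Obstacles to quadratic estimators that are exact under the sharp null are studied in [KR26].

**Techniques.** The final step of the lower bound is the usual diffuse-prior argument of local minimax theory [vdV98, Chapter 8]. Writing a random variable as a stochastic integral is also a familiar device; see [EMZ20]. We use it to build populations one conditionally Gaussian layer at a time.

### 1.5 Further Setup & Notation

Along a sequence indexed by $n$, we let $I,J\to\infty$. We assume that $I/J$ converges in $(0,\infty)$ and that $p_1,q_1$ converge in $(0,1)$. Unmarked norms are Euclidean, Frobenius or $L^2(0,1)$. Fix $\alpha\in(0,1)$ and write $z=z_{1-\alpha/2}$.

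Put $\lambda_1=\sqrt{p_0/p_1}$ and $\lambda_0=-\sqrt{p_1/p_0}$, and define $\kappa_t$ likewise from $q$. Then

$$\lambda_s\lambda_{s'}=1_{s=s'}/p_s-1,\qquad \kappa_t\kappa_{t'}=1_{t=t'}/q_t-1. \tag{2}$$

The scores $u_i=\lambda_{W_i^B}$ and $v_j=\kappa_{W_j^S}$ have average zero and average square one.

From the matrix $c_{st}y(s,t)$, form three components:

- $a_{st}$, its centered row means divided by $I$;
- $b_{st}$, its centered column means divided by $J$;
- $m_{st}$, its doubly centered part divided by $N$.

By (2), $1\{W_i^B=s\}/p_s=1+\lambda_su_i$, and similarly for sellers. Hence

$$\hat\tau-\tau=a^\top u+b^\top v+u^\top mv, \tag{3}$$

where $a=\sum_s\lambda_sa_{s\bullet}$, $b=\sum_t\kappa_tb_{\bullet t}$ and $m=\sum_{s,t}\lambda_s\kappa_tm_{st}$. This is the decomposition of [M+24]. Up to a factor $1+O(1/I)$, the variance of $\hat\tau$ is

$$V=\|a\|^2+\|b\|^2+\|m\|^2 .$$

## 2 A Variance Bound from Sorted Residuals

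Let $Q_{st}$ be the quantile function of the $N$ entries of $\sqrt N m_{st}$, so that $\|Q_{st}\|=\|m_{st}\|$. Define

$$D_s^B=\|a_{s\bullet}\|^2+\Big\|\sum_t\kappa_tm_{st}\Big\|^2,\qquad A_s^B=D_s^B-\Big\|\sum_t\kappa_tQ_{st}\Big\|^2 .$$

Define $D_t^S$ and $A_t^S$ by exchanging buyers and sellers, and set

$$V_\star=\Big(\sum_s|\lambda_s|\sqrt{A_s^B}\Big)^2+\Big(\sum_t|\kappa_t|\sqrt{A_t^S}\Big)^2+\Big\|\sum_{s,t}\lambda_s\kappa_tQ_{st}\Big\|^2. \tag{4}$$

**Proposition 1.** *For every population, $A_s^B\ge\|a_{s\bullet}\|^2$, $A_t^S\ge\|b_{\bullet t}\|^2$, and $V\le V_\star$.*

We estimate the bound in three steps.

1. Doubly center $c_{st}y_{ij}$ within group $(s,t)$ and divide by $\sqrt N$. Let $\hat Q_{st}$ be the quantile function of these values.
2. For each buyer of status $s$, compute $\sum_tc_{st}\times(\text{mean outcome with sellers of status }t)$. Let $\hat D_s^B$ be the empirical variance of these numbers, divided by $I$. Compute $\hat D_t^S$ likewise.
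3. Substitute into (4), replacing negative estimates of $A_s^B$ or $A_t^S$ by zero. Call the result $\hat V_\star$.

The proposed interval is

$$\mathcal C_\star=\hat\tau\pm z\hat V^{1/2},\qquad \hat V=\max\Big\{\hat V_\star,\ \sum_{s,t}(\lambda_s^2+\kappa_t^2)\|\hat Q_{st}\|^2\Big\}. \tag{5}$$

The second entry guards against populations where $V_\star$ nearly vanishes. It has no asymptotic effect on i.i.d. data, where $N\hat V$ converges to $\sigma_\star^2$.

In the following examples, the four laws agree up to location and have variance one. Let $-\varrho$ be the smallest possible correlation between two variables with this law. Then $\varrho=1$ for symmetric laws, and $\varrho=\mu/(1-\mu)$ for a standardized Bernoulli law with success rate $\mu\le1/2$.

**Example 1 (Direct Effect).** The last two terms of (1) vanish, and

$$\sigma_\star^2=\frac1{p_0p_1q_0q_1}+8(1+\varrho).$$

**Example 2 (Total Effect).** The same terms vanish, and

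$$\sigma_\star^2=\frac1{p_1q_1}+\frac1{p_0q_0}+2(1+\varrho).$$

**Example 3 (Spillover Effects).** For the buyer spillover, $f_{\bullet1}=0$, $f_{\bullet0}=f_{\bullet\bullet}$ and $\|f_{1\bullet}\|=\|f_{0\bullet}\|$. Hence $\sigma_\star=\sigma_0$. The seller spillover is symmetric.

## 3 Asymptotic Theory

All proofs are in the appendices. Let $\operatorname{row}(m)$ be the largest Euclidean norm of a row or column of $m$, and put

$$S^2=\sum_s\|a_{s\bullet}\|^2+\sum_t\|b_{\bullet t}\|^2+\sum_\gamma\|m_\gamma\|^2,$$

$$\delta=S^{-1}\max_{s,t}\Big\{\|a_{s\bullet}\|_\infty,\ \|b_{\bullet t}\|_\infty,\ \|m_{st}\|_{\rm op},\ \sqrt{\log N}\,\operatorname{row}(m_{st})\Big\}.$$

**Definition (Honesty).** A sequence of populations is *regular* if $S>0$ and $\delta\to0$. A sequence of intervals $\mathcal C$, computed from the assignment and the observed outcomes and possibly randomized, is *honest* if $\liminf\mathbb P(\tau\in\mathcal C)\ge1-\alpha$ along every regular sequence.

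Since $V=O(S^2)$, the small-residuals assumption of [S+26] implies that their residual populations are regular. Regularity places no restriction on the rate at which $V$ decays.

We measure length on the following data.

**Assumption 1 (I.I.D. Benchmark).** The laws $F_\gamma$ are fixed and have finite fourth moments. Either $\pi=1$ (the dense case), or $\pi\to0$ and $I\pi/\log I\to\infty$ (the sparse case). Let $F^\pi_\gamma$ be the law of $\eta Y/\sqrt\pi$, where $\eta\sim\mathrm{Ber}(\pi)$ and $Y\sim F_\gamma$ are independent. Define $f_\gamma$ from $F_\gamma^\pi$, and assume that at least one $\|f_\gamma\|$ has a positive limit.

Dividing by $\sqrt\pi$ only fixes the units. For $\pi\le1/2$, the negative and positive parts of the quantile functions lie in opposite halves of $(0,1)$. Their uncentered inner products then do not depend on $\pi$, and centering changes them by $O(\pi)$. So $\langle f_\gamma,f_{\gamma'}\rangle$ converges. From now on these inner products, $\sigma_0$ and $\sigma_\star$ denote their limits.

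For four laws $F'=(F'_\gamma)$, let $\mathbb P_{F'}$ be the model in which, given the assignment, the observed outcomes are independent with law $F'_\gamma$ in group $\gamma$.

### 3.1 Conservative Inference

**Theorem 2 (Validity and Length).** *The interval $\mathcal C_\star$ is honest. Under Assumption 1, $\sqrt N|\mathcal C_\star|\to2z\sigma_\star$ in $\mathbb P_{F^\pi}$-probability.*

### 3.2 The Lower Bound

An interval can be tuned to one value of $\tau$, so we take the worst case over a shrinking neighborhood. Let $\mathcal N_M$ contain the $F'$ with $\chi^2(F'_\gamma\|F^\pi_\gamma)\le M/N$ for all $\gamma$. Define

$$\ell(\mathcal C)=\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{F'\in\mathcal N_M}\mathbb E_{F'}\min\{M,\sqrt N|\mathcal C|\}.$$

The truncation only strengthens a lower bound. The models in $\mathcal N_M$ are uniformly contiguous to $\mathbb P_{F^\pi}$. So if $\sqrt N|\mathcal C|$ converges in $\mathbb P_{F^\pi}$-probability to a constant, then $\ell(\mathcal C)$ is that constant.

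**Theorem 3 (Optimal Length).** *Under Assumption 1, every honest interval satisfies*

$$\ell(\mathcal C)\ \ge\ 2z\sigma_\star\ =\ \ell(\mathcal C_\star).$$

The proof uses coverage only on random populations whose four matrices are each contiguous to an i.i.d. array with law $F_\gamma^\pi$. Requiring honesty only for outcomes in the supports of these laws, such as binary outcomes, therefore does not help. The proof also conditions on the assignment, so it applies to any other outcome-independent design with the same numbers of treated buyers and sellers.

To reach (4), a population must do two things at once. The entries of the four matrices $c_\gamma y(\gamma)$ must move together. Yet each buyer's averages under the two buyer statuses must move in opposite directions, and likewise for sellers. These demands are compatible because small changes to the entries can reverse a row average. The difficulty is to make the changes while keeping the observed array nearly i.i.d.

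We write each outcome as an approximate sum of conditionally Gaussian increments. From each layer of increments we remove almost all of the weighted row and column sums. We then restore them from independent buyer and seller variables, which we are free to couple across treatment statuses.

**Corollary 4.** *Consider the total or direct effect under Assumption 1, with all four $F_\gamma$ equal. If a standard error satisfies $N\,\widehat{\rm se}^2\to\sigma_0^2$ in $\mathbb P_{F^\pi}$-probability, then no interval of half-length $z\,\widehat{\rm se}$ is honest, whatever its center.*

This follows from Theorem 3, because $\sigma_\star>\sigma_0$ in Examples 1 and 2. It gives a negative answer, in the $1/(IJ)$ regime, to the question of [S+26] about robust standard errors. No correction that vanishes on i.i.d. data can repair them.

### 3.3 Regression Adjustment

The intervals in Theorem 3 may depend on any fixed covariates $X_{ij}\in\mathbb R^d$. Suppose a term $X_{ij}^\top\beta$ is added to the benchmark outcomes, and coverage is required whenever $y-X\beta$ is regular. Subtracting this term reduces the problem to Theorem 3. So the bound holds even for an analyst who knows $\beta$.

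Conversely, estimating $\beta$ is harmless under a consistency condition. Write $S(\cdot)$ for the scale of a population, and regard each covariate as four identical matrices.

**Proposition 5.** *Let $d$ be fixed and $\sum_\gamma c_\gamma=0$. Suppose that $y-X\beta$ is regular for a deterministic $\beta$, and that*

$$\sum_k|\hat\beta_k-\beta_k|\,S(X^{(k)})=o_p\big(S(y-X\beta)\big).$$

*Then the interval (5) computed from $y-X\hat\beta$ has asymptotic coverage at least $1-\alpha$. Its endpoints are within $o_p(S(y-X\beta))$ of those computed from $y-X\beta$.*

For the direct effect, $S(X^{(k)})$ involves only the doubly centered covariate. If that has bounded mean square and $S(y-X\beta)\gtrsim N^{-1/2}$, consistency of $\hat\beta$ suffices.

Also for the direct effect, adding arbitrary buyer and seller effects $\mu_i^B+\mu_j^S$ to all four matrices changes none of $\tau$, $\hat\tau$, $\hat V$ and $\delta$. Theorems 2 and 3 hold unchanged with such effects in the benchmark.

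## 4 Numerical Comparisons

The table gives the limit of $N$ times the variance used by each method, in the setting of Examples 1–3 with $p_1=q_1$. The entries come from closed forms. The bound of [M+24, S+26] tends to $\big(\sum_{s,t}|c_{st}|\sqrt{1/(p_sq_t)-1}\big)^2$. Adding the two one-way clustered variances, a conservative method discussed in [XY24], gives $2\sigma_0^2$.

| Treated fraction | Effect | Textbook | Optimal, $\varrho\to0$ | Optimal, $\varrho=1$ | [S+26] | Sum of one-way |
|---|---|---|---|---|---|---|
| 0.5 | Direct | 16 | 24 | 32 | 48 | 32 |
| 0.5 | Total | 8 | 10 | 12 | 12 | 16 |
| 0.5 | Spillover | 8 | 8 | 8 | 12 | 16 |
| 0.1 | Direct | 123.5 | 131.5 | 139.5 | 282.0 | 246.9 |
| 0.1 | Total | 101.2 | 103.2 | 105.2 | 108.9 | 202.5 |
| 0.1 | Spillover | 12.3 | 12.3 | 12.3 | 13.4 | 24.7 |

With normal outcomes, the unadjusted direct-effect interval based on the bound of [S+26] can be shortened by 18% in a balanced design, and by 30% when a tenth of each side is treated. No honest method improves on these figures. For the total effect with symmetric errors in a balanced design, that bound is already optimal.

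## 5 Discussion

Honest inference for the total and direct effects has an unavoidable cost, even when the data look like i.i.d. noise around four means. Formula (1) gives this cost exactly.

### 5.1 Directions for Future Research

**Other benchmarks.** Our interval is valid on all regular populations, but we prove optimality only at the benchmarks of Section 3. We do not claim that it is shorter than earlier intervals on every population. Visible heteroskedasticity or network structure restricts the possible couplings and may allow further gains.

**Bounded degrees.** In the sparse case, our construction needs the average degree to grow faster than $\log I$. With bounded degrees, small changes can no longer reverse the margins. We do not know the optimal constant there.

## Appendix A. Variance Formulas

*Proof of Proposition 1.* By the rearrangement inequality,

$$d_{\gamma,\gamma'}:=\langle Q_\gamma,Q_{\gamma'}\rangle-\langle m_\gamma,m_{\gamma'}\rangle\ge0 .$$

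Since $\kappa_0\kappa_1=-1$, we have $A_s^B=\|a_{s\bullet}\|^2+2d_{s0,s1}$. Expanding the square and using Cauchy–Schwarz gives

$$\Big(\sum_s|\lambda_s|\sqrt{A^B_s}\Big)^2\ge\|a\|^2+2\sum_s\lambda_s^2d_{s0,s1}.$$

The seller terms are symmetric. Finally,

$$\Big\|\sum_{s,t}\lambda_s\kappa_tQ_{st}\Big\|^2=\|m\|^2-2\sum_s\lambda_s^2d_{s0,s1}-2\sum_t\kappa_t^2d_{0t,1t}+2d_{11,00}+2d_{10,01}.$$

Adding the three relations gives $V_\star\ge V+2d_{11,00}+2d_{10,01}\ge V$. ∎

We also need a second form of (1). By (2),

$$\Big(\sum_s|\lambda_s|\,\|f_{s\bullet}\|\Big)^2=\sum_s\frac{\|f_{s\bullet}\|^2}{p_s}-\big(\|f_{1\bullet}\|-\|f_{0\bullet}\|\big)^2,$$

$$\Big\|\sum_{s,t}\lambda_s\kappa_tf_{st}\Big\|^2=\sigma_0^2-\sum_s\frac{\|f_{s\bullet}\|^2}{p_s}-\sum_t\frac{\|f_{\bullet t}\|^2}{q_t}+\|f_{\bullet\bullet}\|^2 .$$

Therefore

$$\sigma_\star^2=\Big(\sum_s|\lambda_s|\,\|f_{s\bullet}\|\Big)^2+\Big(\sum_t|\kappa_t|\,\|f_{\bullet t}\|\Big)^2+\Big\|\sum_{s,t}\lambda_s\kappa_tf_{st}\Big\|^2. \tag{6}$$

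Centered nondecreasing functions have nonnegative inner products, so

$$\sigma_\star^2\ge\sum_{s,t}(\lambda_s^2+\kappa_t^2)\|f_{st}\|^2>0. \tag{7}$$

## Appendix B. Proofs for the Proposed Interval

### B.1 Sampling bounds

For any vector $x$ and symmetric matrix $P$,

$$\mathbb E(x^\top u)^2\le2\|x\|^2,\qquad \operatorname{Var}(u^\top Pu)\le C\|P\|^2,\qquad \mathbb E(x^\top u)^4\le C\|x\|^4. \tag{8}$$

The first bound follows from the covariance of $u$. For the second, we use the Poincaré inequality for random transpositions [DS81]:

$$\operatorname{Var}\psi(u)\le\frac1{2I}\sum_{i<k}\mathbb E\big(\psi(u^{ik})-\psi(u)\big)^2,$$

where $u^{ik}$ swaps two coordinates. For the quadratic form, the increment is $(u^{ik}-u)^\top P(u^{ik}+u)$. Its mean square is at most $C\,\mathbb E[(Pu)_i^2+(Pu)_k^2]$, and summing gives the bound. The third bound follows by taking $P=xx^\top$.

Hájek's theorem [H60] states that $x^\top u/\|x\|\Rightarrow N(0,1)$ for centered $x$ with $\|x\|_\infty/\|x\|\to0$. Hence, for centered $x$ with $\|x\|=O(1)$ and $\|x\|_\infty\to0$,

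$$\mathbb E\exp(\mathrm i\,x^\top u)-\exp(-\|x\|^2/2)\to0. \tag{9}$$

The same facts hold for $v$.

### B.2 Honesty

Take a regular sequence and rescale it so that $S=1$.

Let $x=a'+m'v$, where $a'$ and $m'$ are linear combinations of the $a_{s\bullet}$ and the $m_\gamma$ with bounded coefficients. By (8),

$$\operatorname{Var}\|x\|^2\le C\big(\|m'^\top a'\|^2+\|m'^\top m'\|^2\big)\le C\delta^2,$$

$$\mathbb E\sum_ix_i^4\le C\sum_i\big(a_i'^4+\|m'_{i\cdot}\|^4\big)\le C\delta^2 .$$

Thus

$$\|x\|^2=\|a'\|^2+\|m'\|^2+o_p(1),\qquad \sum_ix_i^4=o_p(1). \tag{10}$$

*Normality.* As in [S+26], condition on $v$ in (3). Apply (9) and (10) to multiples of $a+mv$, and then apply (9) to $b^\top v$. The characteristic function of $\hat\tau-\tau$ differs pointwise by $o(1)$ from that of $N(0,V)$.

*The terms $\hat D$.* Take $x=a_{s\bullet}+\sum_t\kappa_tm_{st}v$. The number computed for buyer $i$ in Step 2 of Section 2 is $Ix_i$ plus a constant. Therefore

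$$\hat D_s^B=\|x\|^2+\lambda_s\sum_iu_ix_i^2-\lambda_s^2(u^\top x)^2/I=D_s^B+o_p(1),$$

by (8) and (10). The seller terms are symmetric.

*The terms $\hat Q$.* Fix $(s,t)$. Let $\check Q$ be the quantile function of the entries of $\sqrt Nm_{st}$ that fall in group $(s,t)$. Sorting is an $L^2$ contraction, and $\hat Q_{st}$ differs only by the removal of within-group row and column means. So

$$\|\hat Q_{st}-\check Q\|^2\le C\big(\|m_{st}v\|^2/J+\|m_{st}^\top u\|^2/I\big)=o_p(1).$$

For $x>0$, let $n_\pm(x)$ count the entries of $\pm m_{st}$ that exceed $\sqrt x$. Let $\hat n_\pm(x)$ be the count within the group, divided by $p_sq_t$. We use the inequality $(x-x')^2\le2\big|\,x|x|-x'|x'|\,\big|$, together with the equality of the $L^1$ distances between quantile functions and between distribution functions (see [BL19]). They give

$$\|\check Q-Q_{st}\|^2\le2\sum_\pm\int_0^1|\hat n_\pm(x)-n_\pm(x)|\,dx .$$

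Each row or column holds at most $\operatorname{row}(m_{st})^2/x$ of the counted entries. The difference $\hat n_\pm-n_\pm$ is the sum of $\lambda_su_i+\kappa_tv_j+\lambda_s\kappa_tu_iv_j$ over these entries. By (8),

$$\mathbb E(\hat n_\pm-n_\pm)^2\le Cn_\pm(x)\operatorname{row}(m_{st})^2/x .$$

The range $x\le N^{-2}$ contributes $O(1/N)$. On the rest, apply Cauchy–Schwarz and $\int n_\pm\le\|m_{st}\|^2\le1$. This yields

$$\mathbb E\|\check Q-Q_{st}\|^2\le C/N+C\operatorname{row}(m_{st})\sqrt{\log N}\to0 .$$

It follows that $\hat V=\bar V+o_p(1)$, where

$$\bar V=\max\Big\{V_\star,\ \sum_{s,t}(\lambda_s^2+\kappa_t^2)\|m_{st}\|^2\Big\}.$$

By Proposition 1 and $S=1$, we have $\bar V\ge V$, and $\bar V$ is bounded away from zero. Along any subsequence on which $V$ and $\bar V$ converge, Slutsky's theorem gives limiting coverage at least $1-\alpha$. This proves honesty.

### B.3 Length on the benchmark

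Conclusions that hold along all regular sequences also hold for random populations that are independent of the assignment and have $\delta\to0$ in probability. To see this, choose $\delta_n\to0$ with $\mathbb P(\delta\le\delta_n)\to1$, and apply the conclusion to nearly worst-case populations with $\delta\le\delta_n$.

**Lemma 6.** *Under Assumption 1, suppose each matrix $y(\gamma)$ is contiguous to an i.i.d. $F_\gamma^\pi$ array. Then $\delta\to0$ in probability, however the four matrices are coupled.*

*Proof.* It suffices to bound each matrix separately in the i.i.d. case. Let $Y$ be the array minus its expectation. Its entries have variance $O(1)$ and fourth moment $O(1/\pi)$. Since $I\pi\to\infty$, expanding gives

$$\mathbb E\operatorname{tr}\big[(Y^\top Y)^2\big]/N^2=O(1/I),\qquad \mathbb E\sum_i\bar Y_{i\cdot}^4+\mathbb E\sum_j\bar Y_{\cdot j}^4=O(1/I).$$

As $\operatorname{row}(\cdot)\le\|\cdot\|_{\rm op}$, the numerator of $\delta$ is $O_p(N^{-1/2}I^{-1/4}\sqrt{\log N})$. Also $N\|m_\gamma\|^2\to\|f_\gamma\|^2$ in probability, so $\sqrt NS$ is bounded away from zero in probability. ∎

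To finish the proof of Theorem 2, generate $\mathbb P_{F^\pi}$ from a population whose pairs are i.i.d. and whose four values $c_\gamma y_{ij}(\gamma)$ are comonotone. Chebyshev's inequality gives, in probability,

$$N\|a_{s\bullet}\|^2\to\|f_{s\bullet}\|^2,\qquad N\|b_{\bullet t}\|^2\to\|f_{\bullet t}\|^2,\qquad N\langle m_\gamma,m_{\gamma'}\rangle\to\langle f_\gamma,f_{\gamma'}\rangle .$$

Double centering changes each mean-zero array by $o_p(1)$ in root mean square. Since the arrays were comonotone before it, $Nd_{\gamma,\gamma'}\to0$. By (6), $NV_\star\to\sigma_\star^2$. Lemma 6, Section B.2 and (7) then give $N\hat V\to\sigma_\star^2$. ∎

*Proof of Proposition 5.* The estimator $\hat\tau$ is linear in the data, and each $\hat D^{1/2}$ is a seminorm. Adding an array to the data moves $\hat Q_{st}$ by at most the norm of that array's own $\hat Q_{st}$. For $X^{(k)}$, all these quantities are $O_p(S(X^{(k)}))$, by (3), (8) and $\sum_\gamma c_\gamma=0$. Replacing $\beta$ by $\hat\beta$ therefore changes each of them by $o_p(S(y-X\beta))$, and Section B.2 applies. ∎

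## Appendix C. Proof of Theorem 3

Fix a small $\varepsilon>0$ and a large $K$. We let $n\to\infty$, then $K\to\infty$, and then $\varepsilon\to0$. Constants written $C$ depend on neither $\varepsilon$ nor $K$. Constants inside $O(\cdot)$ may depend on both.

### C.1 Gaussian layers

**Lemma 7.** *There exist an integer $L$, a constant $\pi_0\in(0,1]$, functions $\phi_\gamma:\mathbb R^L\to\mathbb R$, bounded Lipschitz maps $w_l^\circ:\mathbb R^{l-1}\to\mathbb R^{r_l}$, and vectors $\vartheta_\gamma\in\mathbb R^r$ with $r=\sum_lr_l$, all independent of $n$, such that the following holds. Let $\pi'=\pi/\pi_0$. For independent $\eta\sim\mathrm{Ber}(\pi')$ and $g\sim N(0,\mathrm{Id}_L)$, put*

$$y_\gamma(\eta,g)=\frac{\eta\,\phi_\gamma(g)}{\sqrt{\pi'}},\qquad w_l(\eta,g)=\frac{\eta\,w_l^\circ(g_1,\dots,g_{l-1})}{\sqrt{\pi'}},\qquad e(\eta,g)=(w_lg_l)_{l\le L}.$$

*Then:*

1. *$y_\gamma\sim F_\gamma^\pi$ and $\mathbb Ew_lw_l^\top=\mathrm{Id}$;*
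2. *$c_\gamma(y_\gamma-\mathbb Ey_\gamma)=\vartheta_\gamma^\top e+R_\gamma$, with $\mathbb ER_\gamma^2\le\varepsilon^2$;*
3. *$|\vartheta_\gamma^\top\vartheta_{\gamma'}-\langle f_\gamma,f_{\gamma'}\rangle|\le\varepsilon$.*

*Proof.* In the dense case take $\pi_0=1$. Let $\mathsf B$ be a Brownian motion, and let $g$ collect its standardized increments over $L$ equal subintervals of $[0,1]$. Set $\phi_\gamma=F_\gamma^{-1}(\Phi(\pm\mathsf B_1))$, with the minus sign when $c_\gamma<0$. Then $c_\gamma(\phi_\gamma-\mathbb E\phi_\gamma)=f_\gamma(\Phi(\mathsf B_1))$.

Approximate this variable in $L^2$ by $\psi_\gamma(\mathsf B_1)-\mathbb E\psi_\gamma(\mathsf B_1)$, with $\psi_\gamma$ smooth and compactly supported. By Itô's formula, the approximation equals $\int_0^1k_\gamma(x,\mathsf B_x)\,d\mathsf B_x$, where $k_\gamma(x,y)=\mathbb E\psi_\gamma'(y+\mathsf B_{1-x})$. The integrand is bounded, continuous, and Lipschitz in $y$. Its left Riemann sums therefore converge in $L^2$ as $L\to\infty$.

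Let $w_l^\circ$ be an orthonormal basis for the span of the four integrands at step $l$. The coordinates of $e$ are then orthonormal. A sufficiently accurate approximation gives all three claims.

In the sparse case, apply this construction to $F_\gamma^{\pi_0}$ for a small fixed $\pi_0$. The remainder gains the term $c_\gamma(\mathbb E\phi_\gamma)(\eta-\pi')/\sqrt{\pi'}$, whose $L^2$ norm is at most $C\sqrt{\pi_0}$. The inner products at $\pi_0$ are within $C\pi_0$ of their limits. Take $\pi_0$ small enough. ∎

For $h=(h^l)_l\in\mathbb R^r$, let $P_h$ be the law of $(\eta,g)$ under which $\eta\sim\mathrm{Ber}(\pi')$ and, given $\eta$ and the earlier coordinates, $g_l\sim N(w_l^\top h^l/\sqrt N,1)$. Then

$$\log\frac{dP_h}{dP_0}=\frac{h^\top e}{\sqrt N}-\frac1{2N}\sum_l(w_l^\top h^l)^2. \tag{11}$$

For bounded $h$, the squared drifts are $O(\eta/(N\pi'))$. Thus

$$\chi^2(P_h\|P_0)\le\pi'\big(\exp\{O(1/(N\pi'))\}-1\big)=O(1/N). \tag{12}$$

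So $P_h^{\otimes N}$ is contiguous to $P_0^{\otimes N}$. Since $\mathbb E_0R_\gamma^4=O(1/\pi')$, Cauchy–Schwarz also gives

$$\mathbb E_hR_\gamma^2\le\varepsilon^2+o(1). \tag{13}$$

### C.2 The population

Let $\rho=\sqrt{1-\varepsilon^2}$. Draw i.i.d. $\eta_{ij}\sim\mathrm{Ber}(\pi')$. We construct matrices $Z^1,\dots,Z^L$ in order.

At step $l$, set $w_{l,ij}=w_l(\eta_{ij},Z_{ij})$, which depends only on the earlier layers. For $x_i,x'_j\in\mathbb R^{r_l}$, define the linear map

$$T_l(x,x')_{ij}=w_{l,ij}^\top\Big(\frac{x_i-\bar x}{\sqrt J}+\frac{x'_j-\bar x'}{\sqrt I}\Big).$$

If $\rho\|T_l\|_{\rm op}>1$, reset all the $w_{l,ij}$, and hence $T_l$, to zero. Given the past, draw

$$Z^l\sim N(0,\ \mathrm{Id}-\rho^2T_lT_l^\top).$$

Independently of these matrices and of each other, draw $\xi_i(0),\zeta_j(0)\sim N(0,\mathrm{Id}_r)$ and $\theta_\gamma\sim N(0,K^2\mathrm{Id}_r)$.

Write $\vartheta_{s\bullet}=\|\vartheta_{s\bullet}\|\,\mathbf n_s$ with unit vectors $\mathbf n_s$. Choose an orthogonal matrix $\mathsf O$ with $\mathsf O^\top\mathbf n_1=-\mathbf n_0$, and put $\xi_i(1)=\mathsf O\xi_i(0)$. Thus

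$$\mathbf n_1^\top\xi_i(1)=-\mathbf n_0^\top\xi_i(0). \tag{14}$$

Define $\zeta_j(1)$ in the same way from the $\vartheta_{\bullet t}$.

The population is $y_{ij}(\gamma)=y_\gamma(\eta_{ij},G_{ij}(\gamma))$, where

$$G^l_{ij}(s,t)=Z^l_{ij}+w_{l,ij}^\top\Big(\frac{\rho\,\xi_i^l(s)}{\sqrt J}+\frac{\rho\,\zeta_j^l(t)}{\sqrt I}+\frac{\theta^l_{st}}{\sqrt N}\Big). \tag{15}$$

Call this law $\mathbb Q$. It does not involve the assignment, and it is invariant under permutations of buyers and of sellers. We may therefore fix the assignment from now on.

### C.3 What the analyst sees

Let $G^{\rm obs}_{ij}=G_{ij}(W_i^B,W_j^S)$. The data are a function of $(\eta,G^{\rm obs})$.

The realized effects $\xi_i=\xi_i(W_i^B)$ and $\zeta_j=\zeta_j(W_j^S)$ are i.i.d. standard normal vectors. Put

$$\xi_+=\frac1{\sqrt I}\sum_i\xi_i,\qquad \zeta_+=\frac1{\sqrt J}\sum_j\zeta_j,\qquad h_\gamma=\theta_\gamma+\rho(\xi_++\zeta_+).$$

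Let $\mathbb Q'$ keep the law of $(h,\xi_+,\zeta_+)$. Given these variables, let it draw the $(\eta_{ij},G_{ij}^{\rm obs})$ independently, from $P_{h_\gamma}$ in group $\gamma$.

For a bounded deterministic array $k$, define

$$\mathcal L_k(G)=\Big(N^{-1/2}\sum_{i,j}k_{ij}w_{l,ij}G^l_{ij}\Big)_{l\le L}\in\mathbb R^r .$$

**Lemma 8.** *Under $\mathbb Q$, the following hold.*

(a) *With probability tending to one, no reset occurs. The average of $w_{l,ij}w_{l,ij}^\top$ over the sellers of either status is $\mathrm{Id}+o_p(1)$, uniformly in $i$. The same holds with the sides exchanged.*

(b) *The law of $(h,\xi_+,\zeta_+,\eta,G^{\rm obs})$ is within $o(1)$ of $\mathbb Q'$ in total variation.*

(c) *For each $\gamma$, the law of $(\eta,G(\gamma))$ is within $o(1)$ in total variation of a mixture of the laws $P_{h'}^{\otimes N}$, with a fixed Gaussian mixing law for $h'$.*

(d) *For $G=G^{\rm obs}$ or $G=G(\gamma)$,*

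$$N^{-1/2}\sum_{i,j}k_{ij}\,e(\eta_{ij},G_{ij})=\mathcal L_k(G)+o_p(1).$$

*Proof.* Put $\tilde G^l=Z^l+\rho T_l(\xi^l,\zeta^l)$. Let $\mathcal F_l$ be generated by $\eta,\theta,\xi_+,\zeta_+$ and the first $l$ layers of $Z$, $\xi$ and $\zeta$.

The map $T_l$ uses only the centered effects in layer $l$. These are independent of $\mathcal F_{l-1}$ and $Z^l$. Given $\mathcal F_{l-1}$, the matrix $\tilde G^l$ is therefore centered Gaussian with covariance

$$(\mathrm{Id}-\rho^2T_lT_l^\top)+\rho^2T_lT_l^\top=\mathrm{Id}.$$

So $(\eta,\tilde G)$ is exactly an i.i.d. $P_0$ array, whether or not resets occur. In group $\gamma$,

$$G^{{\rm obs},l}_{ij}=\tilde G^l_{ij}+w_{l,ij}^\top h_\gamma^l/\sqrt N. \tag{16}$$

By (15), the arrays $\tilde G$ and $G(\gamma)$ differ from $Z$ by $O_p(\sqrt{\log I/(I\pi')})=o_p(1)$, uniformly over entries. The $w_l^\circ$ are Lipschitz, so the weights computed from any of these arrays agree up to $o_p(1)\,\eta_{ij}/\sqrt{\pi'}$, uniformly.

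(a) First use the i.i.d. weights $\tilde w_{ij}=w_l(\eta_{ij},\tilde G_{ij})$. The entries of $\tilde w_{ij}\tilde w_{ij}^\top$ have size and variance $O(1/\pi')$. Bernstein's inequality and a union bound give the stated convergence of averages.

Write $T_l$ as centering followed by an uncentered map, and consider the Gram matrix of the latter. Its buyer and seller diagonal blocks are $\mathrm{Id}+o_p(1)$ in operator norm. Its cross block has entries $\tilde w_{ij}\tilde w_{ij}^\top/\sqrt N$, whose expectation is removed by the centering.

For the fluctuation we use the matrix Bernstein inequality [T12, Theorem 1.6]. Suppose an $I\times J$ matrix has independent centered entries bounded by $b_0$, with variances summing to at most $b_1^2$ along each row and column. Then its operator norm is $O_p(b_1\sqrt{\log I}+b_0\log I)$. Here $b_0$ and $b_1^2$ are $O(1/(I\pi'))$ for each of the $r_l^2$ coordinate matrices, so the fluctuation is $o_p(1)$. Thus $\|T_l\|_{\rm op}\le1+o_p(1)$ for the weights $\tilde w$.

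The row and column averages of $\eta_{ij}/\pi'$ are uniformly $O_p(1)$. Returning to the weights computed from $Z$ therefore changes both the operator norm and the averages by $o_p(1)$. Since $\rho<1$, this proves (a).

(b) Let

$$\Delta=N^{-1}\sum_{l,i,j}\|w_{l,ij}-w_l(\eta_{ij},G^{\rm obs}_{ij})\|^2 .$$

We have shown that $\Delta=o_p(1)$. It is also at most a constant multiple of $\sum_{i,j}\eta_{ij}/(N\pi')$, so it is bounded in $L^2$.

By (16), each observed layer is conditionally Gaussian with identity covariance, given $\mathcal F_{l-1}$. Its mean differs from the mean prescribed by $\mathbb Q'$ only through the weights. The chain rule and convexity bound the Kullback–Leibler divergence by $\frac12\mathbb E[\max_\gamma\|h_\gamma\|^2\Delta]$. This tends to zero, and Pinsker's inequality gives (b).

(c) Repeat this argument with $\xi_i(s)$, $\zeta_j(t)$ and $\theta_{st}$ used at every pair.

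(d) Given the past, each layer is a standard normal array plus a mean of norm $O_p(1)$. Changing the weights alters the sum by $O_p(\sqrt\Delta)$. For $G(\gamma)$, use the filtration and the $\Delta$ from (c). ∎

By (c), (12) and Lemma 6, $\delta\to0$ in $\mathbb Q$-probability. Any honest interval therefore satisfies

$$\liminf_n\mathbb Q(\tau\in\mathcal C)\ge1-\alpha, \tag{17}$$

where the probability also averages over the assignment.

### C.4 The estimation error

For $k_{ij}$ equal to $u_i$, $v_j$ or $u_iv_j$, let $k_{st}$ be its value on group $(s,t)$. Define $\Xi_u$, $\Xi_v$ and $\Xi_{uv}$ by

$$\Xi_k=N^{-1/2}\sum_{i,j}k_{ij}\,e(\eta_{ij},G^{\rm obs}_{ij})-\sum_{s,t}p_sq_tk_{st}h_{st}.$$

Write $U\approx U'$ if $\limsup_n\mathbb Q(|U-U'|>x)\le C\varepsilon^2/x^2$ for all $x>0$. Put

$$\sigma_B=\sum_s|\lambda_s|\,\|\vartheta_{s\bullet}\|,\qquad \sigma_S=\sum_t|\kappa_t|\,\|\vartheta_{\bullet t}\|,\qquad \vartheta_{BS}=\sum_{s,t}\lambda_s\kappa_t\vartheta_{st}.$$

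**Lemma 9.** *There are deterministic, convergent unit vectors $(\mathbf d_B,\mathbf d_B')$ and $(\mathbf d_S,\mathbf d_S')$ in $\mathbb R^{2r}$ such that*

$$\sqrt N(\hat\tau-\tau)\approx\mathcal E:=\sigma_B\big(\mathbf d_B^\top\xi_++\mathbf d_B'^\top\Xi_u\big)+\sigma_S\big(\mathbf d_S^\top\zeta_++\mathbf d_S'^\top\Xi_v\big)+\vartheta_{BS}^\top\Xi_{uv}.$$

*Proof.* As in (3),

$$\sqrt N(\hat\tau-\tau)=\sum_{s,t}N^{-1/2}\sum_{i,j}(\lambda_su_i+\kappa_tv_j+\lambda_s\kappa_tu_iv_j)\,c_{st}y_{ij}(s,t).$$

Insert the representation in Lemma 7. The coefficients sum to zero, so under $P_{h'}^{\otimes N}$ the contribution of $R_{st}$ has mean zero. By (13), its variance is at most $C\varepsilon^2+o(1)$. Lemma 8(c) and (d) give

$$\sqrt N(\hat\tau-\tau)\approx\sum_{s,t}\vartheta_{st}^\top\big(\lambda_s\mathcal L_u+\kappa_t\mathcal L_v+\lambda_s\kappa_t\mathcal L_{uv}\big)(G(s,t)). \tag{18}$$

Now substitute (15). The buyer effects contribute

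$$\frac\rho{\sqrt I}\sum_i\Big(\frac1J\sum_jk_{ij}w_{l,ij}w_{l,ij}^\top\Big)\xi_i^l(s)$$

to layer $l$ of $\mathcal L_k$. By Lemma 8(a), the matrix in parentheses is $\bar k_{i\cdot}\mathrm{Id}+o_p(1)$, uniformly in $i$. The effects are independent of the weights, so replacing it by $\bar k_{i\cdot}\mathrm{Id}$ costs $o_p(1)$. The seller effects and $\theta_{st}$ are treated in the same way. Thus

$$\mathcal L_u(G(s,t))=\mathcal L_u(Z)+\frac\rho{\sqrt I}\sum_iu_i\xi_i(s)+o_p(1),\qquad \mathcal L_{uv}(G(s,t))=\mathcal L_{uv}(Z)+o_p(1).$$

By (16) and Lemma 8, $\Xi_k=\mathcal L_k(\tilde G)+o_p(1)$. The same calculation then gives

$$\Xi_u=\mathcal L_u(Z)+\frac\rho{\sqrt I}\sum_iu_i\xi_i+o_p(1),\qquad \Xi_{uv}=\mathcal L_{uv}(Z)+o_p(1). \tag{19}$$

This identifies the interaction term in (18) as $\vartheta_{BS}^\top\Xi_{uv}+o_p(1)$.

Next we show that $\mathcal L_u(Z)$ is small. For a deterministic $x\in\mathbb R^r$, let $\psi^l_{ij}=u_iw_{l,ij}^\top x^l/\sqrt N$. By Lemma 8(a), both $\|\psi^l\|^2$ and $\|T_l^\top\psi^l\|^2$ equal $\|x^l\|^2+o_p(1)$. Given the earlier layers, $\langle\psi^l,Z^l\rangle$ is thus centered normal with variance $\varepsilon^2\|x^l\|^2+o_p(1)$. Summing over $l$ shows that $x^\top\mathcal L_u(Z)\approx0$ whenever $\|x\|\le C$.

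Using (14) and $1-\rho\le\varepsilon^2$, the buyer term in (18) is therefore

$$\approx\frac{\sigma_B}{\sqrt I}\sum_iu_i\,\mathbf n_1^\top\xi_i(1)=\frac{\sigma_B}{\sqrt I}\sum_i|u_i|\,\mathbf n_{W_i^B}^\top\xi_i .$$

Define $\mathbf d_B$ and $\mathbf d_B'$ by $\mathbf d_B+\lambda_s\mathbf d_B'=|\lambda_s|\mathbf n_s$ for $s=0,1$. Averaging squared norms with weights $p_s$ gives $\|\mathbf d_B\|^2+\|\mathbf d_B'\|^2=1$. By (19), the last display is $\approx\sigma_B(\mathbf d_B^\top\xi_++\mathbf d_B'^\top\Xi_u)$. The seller term is symmetric. ∎

### C.5 Conclusion

Work under $\mathbb Q'$ and condition on $(\eta,G^{\rm obs})$. The prior on $(h,\xi_+,\zeta_+)$ is Gaussian, and by (11) the log-likelihood is quadratic in $h$. The posterior is therefore exactly Gaussian. By the law of large numbers and contiguity, its precision converges in probability to the quadratic form

$$\sum_{s,t}p_sq_t\|h_{st}\|^2+K^{-2}\sum_{s,t}\|h_{st}-\rho(\xi_++\zeta_+)\|^2+\|\xi_+\|^2+\|\zeta_+\|^2 .$$

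Given the conditioning variables, $\mathcal E$ is affine in $(h,\xi_+,\zeta_+)$. So it is conditionally normal, and its conditional variance converges in probability to a constant $\sigma_K^2$.

As $K\to\infty$, the middle term of the precision disappears. The vectors $\xi_+$ and $\zeta_+$ and the three contrasts $\sum_{s,t}p_sq_tk_{st}h_{st}$ then become independent with identity covariance. Hence

$$\sigma_K^2\to\sigma_B^2+\sigma_S^2+\|\vartheta_{BS}\|^2,$$

with $p$ and $q$ at their limits. By Lemma 7 and (6), this tends to $\sigma_\star^2$ as $\varepsilon\to0$.

Enlarge the interval $\sqrt N(\hat\tau-\mathcal C)$ by $\sqrt\varepsilon$ at each end. By (17) and Lemma 9, the enlarged interval contains $\mathcal E$ with $\mathbb Q$-probability at least $1-\alpha-C\varepsilon-o(1)$. By Lemma 8(b), the same is true under $\mathbb Q'$.

The enlarged interval is determined by the assignment, $(\eta,G^{\rm obs})$ and the analyst's own randomization. An interval of length $x$ has standard normal measure at most $\Psi(x)=2\Phi(x/2)-1$. Therefore

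$$1-\alpha-C\varepsilon-o(1)\le\mathbb E_{\mathbb Q'}\,\Psi\bigg(\frac{\sqrt N|\mathcal C|+2\sqrt\varepsilon}{\sigma_K}\bigg).$$

Given $h$, the outcomes under $\mathbb Q'$ follow a model $\mathbb P_{F'}$. By (12) and data processing, we can choose $M$ so that $F'\in\mathcal N_M$ with probability at least $1-\varepsilon$ for all large $n$. Increase $M$ until $\Psi(M/\sigma_K)\ge1-\varepsilon$, so that truncating the length at $M$ costs at most $\varepsilon$. Since $\Psi$ is increasing and concave on $[0,\infty)$, Jensen's inequality gives

$$1-\alpha-C\varepsilon\le\Psi\bigg(\frac{\ell(\mathcal C)+2\sqrt\varepsilon}{\sigma_K}\bigg).$$

Letting $K\to\infty$ and then $\varepsilon\to0$ yields $\ell(\mathcal C)\ge2z\sigma_\star$. Equality for $\mathcal C_\star$ follows from Theorem 2 and contiguity. ∎
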